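# Adaptive piecewise polynomial regression: a short proof of the Binev–Cohen–Dahmen–DeVore estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the regression estimator of Binev, Cohen, Dahmen and DeVore, which fits polynomials by least squares on a dyadic partition selected by thresholding. Their main theorem assumes bounded responses, a regularity condition on the marginal measure and a sufficiently large threshold constant. It states that a regression function in the approximation class $\mathcal A^\gamma\cap\mathcal B^s$ is recovered from $m$ samples with error $O((\log m/m)^{s/(2s+1)})$, both with probability at least $1-m^{-\beta}$ and in mean square. We give a short, self-contained proof for the same estimator under the same assumptions. Its only probabilistic step is a scalar Bernstein inequality applied to finitely many fixed functions. It needs no covering numbers, no uniform deviation theorem and no inversion of random matrices.

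## 1 Introduction

Let $X=[0,1]^d$ and let $\rho$ be an unknown Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ on $X$. We assume throughout that
$$|y|\le M\quad\text{almost surely}. \tag{1.1}$$
From a sample $\mathbf z$ of $m\ge2$ independent draws $z_i=(x_i,y_i)$, we want to recover the regression function $f_\rho(x)=\mathbb E(y\mid x)$, which satisfies $|f_\rho|\le M$. We view functions on $X$ as functions on $Z$ and write
$$\langle u,v\rangle:=\int_Z uv\,d\rho,\qquad \langle u,v\rangle_m:=\frac1m\sum_{i=1}^m u(z_i)v(z_i). \tag{1.2}$$
The associated norms are $\|\cdot\|$ and $\|\cdot\|_m$. The error of an estimator $f_{\mathbf z}$ is $\|f_\rho-f_{\mathbf z}\|$.

A thresholding algorithm for this problem, based on piecewise constants, was analyzed in [1] for arbitrary $\rho_X$. Binev, Cohen, Dahmen and DeVore [2] extended it to polynomials of any fixed degree. They showed by an example that the least squares fit may then fail to concentrate, and they introduced a condition on $\rho_X$, called Assumption A, which prevents this. Their main result [2, Theorem 4.5] says that under this condition, for a large enough threshold constant and $f_\rho\in\mathcal A^\gamma\cap\mathcal B^s$,
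$$\mathbb P\Big\{\|f_\rho-f_{\mathbf z}\|\ge c\Big(\frac{\log m}{m}\Big)^{\frac s{2s+1}}\Big\}\le m^{-\beta}, \tag{1.3}$$
with a matching bound in expectation. Our aim is a simpler proof of this theorem.

The argument in [2] has three parts. The fit on a cube is controlled by inverting an empirical Gram matrix. The empirical refinement indicators are then compared with the exact ones. This is the hardest part: it uses covering numbers of truncated polynomial classes, the uniform deviation inequality [6, Theorem 11.2], and a reversed version of that inequality obtained by altering its proof. Finally, the error is split into four terms along unions and intersections of random and deterministic trees. The scheme of [1, 2] was later carried over to data on manifolds in [7, 8]. A simplified treatment of local averages on a fixed partition is given in [5].

Our proof rests on two observations.

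* Subtracting the exact and the empirical normal equations bounds the *truncated* error of the fit *pointwise* on a cube. This holds for every sample, even when the Gram matrix is singular. The error is therefore small in the empirical norm as well as in the exact one.
* The modulus of the truncation is subadditive. We may thus replace the random polynomials in an indicator by the exact ones while staying in the empirical norm. The two norms then have to be compared only for one deterministic function per cube, so no uniform law is needed.

After this, a single splitting into bias and variance finishes the proof.

Several ingredients are borrowed. The auxiliary quantity $\epsilon_I^*$ with the comparison (3.4), the use of Bernstein's inequality on the local moments, and the trivial treatment of cubes of small mass come from [2]. To our recollection, the empirical norm of an exact refinement difference also serves as an intermediate quantity in [7, 8], for other indicators. Arguing deterministically on one event of high probability is customary in wavelet thresholding, a subject going back to [4]. Related bounds for least squares on a fixed space appear in [3] and, in the uniform norm, in [9]. We invoke no result from these works.

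The algorithm is recalled in §2 and the theorem is proved in §3. There we also derive, under Assumption A, the variant [2, Theorem 4.7], which is stated in [2] without proof.

## 2 The approximation scheme and its empirical version

### 2.1 Adaptive partitions

Let $\mathcal D_j$ be the partition of $X$ into dyadic cubes of side $2^{-j}$. For $I\in\mathcal D_j$ we call $\ell(I):=j$ the level of $I$, and we write $\mathcal C(I)$ for its $2^d$ children. A *tree* is a set of dyadic cubes which contains $X$ and all ancestors of its members. The outer leaves of a finite tree $\mathcal T$ are the cubes outside $\mathcal T$ whose parent is in $\mathcal T$. They form a partition $\Lambda$ of $X$ with $\#\Lambda\le2^d\#\mathcal T$.

Fix $K\ge0$ and let $\lambda$ be the dimension of the space $\Pi_K$ of polynomials of total degree at most $K$. Let $V_I:=\{q\chi_I:q\in\Pi_K\}$, so that local polynomials are always extended by zero. Let $p_I$ be the orthogonal projection of $f_\rho$ onto $V_I$, which is also the projection of $y$. We set
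$$P_\Lambda f_\rho:=\sum_{I\in\Lambda}p_I,\qquad \psi_I:=\sum_{J\in\mathcal C(I)}p_J-p_I,\qquad \epsilon_I:=\|\psi_I\|. \tag{2.1}$$
By Pythagoras' theorem, replacing a cube $I\in\Lambda$ by its children lowers $\|f_\rho-P_\Lambda f_\rho\|^2$ by exactly $\epsilon_I^2$.

Let $E_j:=\|f_\rho-P_{\mathcal D_j}f_\rho\|$, and let $\mathcal T(f_\rho,t)$ be the smallest tree containing all $I$ with $\epsilon_I>t$. For $\gamma,s>0$ and $p:=(s+1/2)^{-1}$, the classes $\mathcal A^\gamma$ and $\mathcal B^s$ are defined by the finiteness of
$$|f_\rho|_{\mathcal A^\gamma}:=\sup_{j\ge0}2^{jd\gamma}E_j,\qquad |f_\rho|^p_{\mathcal B^s}:=\sup_{t>0}t^p\big(\#\mathcal T(f_\rho,t)-1\big). \tag{2.2}$$
Unlike [2], we do not count the root, which can only decrease the seminorm. Since every tree contains the root, the convention for $\psi_X$ does not matter. The exponent $p$ is misprinted before (2.19) in [2]; ours is the value used in (2.20) and (4.36) there.

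### 2.2 The learning algorithm

Let $T(u):=\operatorname{sign}(u)\min\{|u|,M\}$. For all real $u,v$,
$$|T(u+v)|\le|T(u)|+|T(v)|,\qquad |T(u)-T(v)|\le\min\{|u-v|,2M\}\le2|T(u-v)|. \tag{2.3}$$
Let $p_{I,\mathbf z}$ minimize $\|y\chi_I-q\|_m$ over $q\in V_I$. If the minimizer is not unique, any measurable choice is allowed. The empirical indicators are
$$\epsilon_I(\mathbf z):=\|T(\psi_{I,\mathbf z})\|_m,\qquad \psi_{I,\mathbf z}:=\sum_{J\in\mathcal C(I)}p_{J,\mathbf z}-p_{I,\mathbf z}. \tag{2.4}$$

**Algorithm** ([2, §2.2]). Given $\gamma>0$ and a threshold $\tau>0$, let $j_0$ be the least integer $j\ge0$ with $2^{jd}\ge\tau^{-1/\gamma}$.

* Select $\Sigma:=\{I:\ell(I)\le j_0,\ \epsilon_I(\mathbf z)\ge\tau\}$.
* Form the smallest tree $\mathcal T_{\mathbf z}$ containing $\Sigma$, and the partition $\Lambda_{\mathbf z}$ given by its outer leaves.
* Return $f_{\mathbf z}:=\sum_{I\in\Lambda_{\mathbf z}}T(p_{I,\mathbf z})$.

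## 3 Estimates in probability under a regularity assumption on $\rho_X$

Put $r_I:=\rho_X(I)^{1/2}=\|\chi_I\|$. The following hypothesis from [2] is in force for the rest of the paper.

**Assumption A.** *There is a constant $C_A$ such that every dyadic cube $I$ has $r_I>0$ and $V_I$ has an orthonormal basis $L_{I,1},\dots,L_{I,\lambda}$ with $|L_{I,k}|\le C_A/r_I$.*

Note that $C_A\ge1$. We work with the rescaled functions
$$\phi_{I,0}:=\frac{y\chi_I}{M},\qquad \phi_{I,k}:=\frac{r_IL_{I,k}}{C_A}\quad(1\le k\le\lambda), \tag{3.1}$$
all bounded in modulus by $\chi_I$. The orthogonal projection of a function $g$ onto $V_I$ is $\sum_{k=1}^\lambda c_k(g)\phi_{I,k}$, where
$$c_k(g)=\frac{C_A^2}{r_I^2}\langle g,\phi_{I,k}\rangle,\qquad |c_k(g)|\le C_A\|g\|_\infty. \tag{3.2}$$
The inequality follows from Cauchy–Schwarz, because $\|\phi_{I,k}\|=r_I/C_A$. In particular $|p_I|\le\lambda C_AM$, and so $|\psi_I|\le2\lambda C_AM$. It follows that $|\psi_I|\le2\lambda C_A|T(\psi_I)|$ at every point. Hence the deterministic quantity
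$$\epsilon_I^*:=\|T(\psi_I)\| \tag{3.3}$$
satisfies
$$\epsilon_I^*\le\epsilon_I\le2\lambda C_A\,\epsilon_I^*. \tag{3.4}$$

### 3.1 Estimates on a single cube

We begin with a form of Bernstein's inequality.

**Lemma 3.1** *Let $\delta>0$ and let $g$ be a fixed function on $Z$ with $|g|\le1$ almost surely. With probability at least $1-2e^{-m\delta^2/4}$,*
$$\Big|\frac1m\sum_{i=1}^m g(z_i)-\int g\,d\rho\Big|\le\delta\max\{\|g\|,\delta\}. \tag{3.5}$$
*If $|h|\le1$ and (3.5) holds for $g=h^2$, then*
$$\big|\,\|h\|_m-\|h\|\,\big|\le\delta. \tag{3.6}$$

**Proof:** Put $\sigma:=\max\{\|g\|,\delta\}$ and $t:=\delta/(2\sigma)\le1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\int e^{\pm tg}d\rho\le\exp(\pm t\int g\,d\rho+t^2\sigma^2)$. By independence and Markov's inequality, each of the two tails has probability at most $\exp(m(t^2\sigma^2-t\delta\sigma))=e^{-m\delta^2/4}$.

If (3.6) fails, then $\|h\|_m+\|h\|\ge\max\{\|h\|,\delta\}$, and so $\big|\|h\|_m^2-\|h\|^2\big|>\delta\max\{\|h\|,\delta\}$. This contradicts (3.5), since $\|h^2\|\le\|h\|$. $\square$

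The next lemma is deterministic. We write
$$q_I:=p_{I,\mathbf z}-p_I,\qquad [u,v]:=\langle u,v\rangle-\langle u,v\rangle_m,\qquad \Delta_I:=\max_{0\le l\le\lambda,\ 1\le k\le\lambda}\big|[\phi_{I,l},\phi_{I,k}]\big|.$$

**Lemma 3.2** *For every sample and every cube $I$,*
$$\|T(q_I)\|_\infty\le4\lambda^2C_A^3M\,\frac{\Delta_I}{r_I^2}. \tag{3.7}$$

**Proof:** Let $S:=\|q_I\|_\infty$. For $1\le k\le\lambda$, the normal equations read $\langle p_I-y,\phi_{I,k}\rangle=0$ and $\langle p_{I,\mathbf z}-y,\phi_{I,k}\rangle_m=0$. Therefore
$$\langle q_I,\phi_{I,k}\rangle=[\,p_{I,\mathbf z}-y\chi_I,\ \phi_{I,k}\,]. \tag{3.8}$$
Now $y\chi_I=M\phi_{I,0}$, and $p_{I,\mathbf z}$ is the orthogonal projection of $y+q_I$ onto $V_I$. By (3.2), the coefficients of $p_{I,\mathbf z}$ are at most $C_A(M+S)$ in modulus. So (3.8) is bounded in modulus by $2\lambda C_A(M+S)\Delta_I$. Expanding $q_I$ by (3.2), we get
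$$S\le2\lambda^2C_A^3(M+S)\,\frac{\Delta_I}{r_I^2}.$$
The claim follows because $\|T(q_I)\|_\infty=\min\{S,M\}\le2MS/(M+S)$. $\square$

### 3.2 Estimates on adaptive partitions

We can now state the theorem of [2], with explicit constants. Let $C_0:=2^{d+4}\lambda^2C_A^3M$ and
$$\kappa_0:=\max\Big\{3\lambda C_A,\ 6C_0\big(\beta+1/\gamma+2d+4+2\log_2\lambda\big)^{1/2}\Big\}. \tag{3.9}$$

**Theorem 3.3** *Assume (1.1) and Assumption A. Let $\beta\ge1$ and $\gamma>0$, and run the algorithm with $\tau=\kappa\sqrt{\log m/m}$, where $\kappa\ge\kappa_0$. If $f_\rho\in\mathcal A^\gamma\cap\mathcal B^s$ for some $s>0$, then for all $m\ge2$,*
$$\mathbb P\Big\{\|f_\rho-f_{\mathbf z}\|\ge c\Big(\frac{\log m}m\Big)^{\frac s{2s+1}}\Big\}\le m^{-\beta} \tag{3.10}$$
*and*
$$\mathbb E\big(\|f_\rho-f_{\mathbf z}\|^2\big)\le(c^2+8M^2)\Big(\frac{\log m}m\Big)^{\frac{2s}{2s+1}}, \tag{3.11}$$
*where $c^2:=2\kappa^2(1+|f_\rho|^2_{\mathcal A^\gamma})+(4+1/s)\kappa^{4-2p}|f_\rho|^p_{\mathcal B^s}$.*

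The dependence of $c$ on $\kappa$ is left implicit in the statement in [2], but it appears in the proof there, in (4.34) and (4.37). It cannot be avoided, since no cube is selected when $\tau>M$.

All the probability that we need is contained in the following lemma. We prove it after the theorem.

**Lemma 3.4** *Let $\eta>0$ and $j\ge0$. Outside an event of probability at most $\lambda^22^{(j+1)d+4}e^{-m\eta^2/(4C_0^2)}$, we have both*
$$\|T(p_{I,\mathbf z})-T(p_I)\|\le2^{-d}\eta\quad\text{for all $I$ with }\ell(I)\le j+1, \tag{3.12}$$
$$|\epsilon_I(\mathbf z)-\epsilon_I^*|\le\eta\quad\text{for all $I$ with }\ell(I)\le j. \tag{3.13}$$

**Proof of Theorem 3.3:** Apply Lemma 3.4 with $j=j_0$ and $\eta:=\frac{\kappa_0}3\sqrt{\log m/m}\le\tau/3$. Since $\tau\ge1/m$, we have $2^{j_0d}\le2^dm^{1/\gamma}$. By (3.9) and $m\ge2$, the exceptional event has probability at most
$$\lambda^22^{2d+4}\,m^{1/\gamma-\kappa_0^2/(36C_0^2)}\le m^{-\beta}.$$
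We fix a sample outside this event and put $b:=3\lambda C_A$. For $\ell(I)\le j_0$, (3.13) and (3.4) give
$$I\in\Sigma\ \Longrightarrow\ \epsilon_I>\tau/2,\qquad\qquad I\notin\Sigma\ \Longrightarrow\ \epsilon_I\le b\tau. \tag{3.14}$$

One passes from $\Lambda_{\mathbf z}$ to $\mathcal D_{j_0+1}$ by refining the cubes of level at most $j_0$ that are not in $\mathcal T_{\mathbf z}$. These cubes differ from $X$ and lie outside $\Sigma$. Hence the bias satisfies
$$\|f_\rho-P_{\Lambda_{\mathbf z}}f_\rho\|^2\le E_{j_0+1}^2+\sum_{I\ne X}\min\{\epsilon_I,b\tau\}^2.$$
Truncating $P_{\Lambda_{\mathbf z}}f_\rho$ does not increase this error, because $|f_\rho|\le M$. For the variance, summing the squares of (3.12) over $\Lambda_{\mathbf z}$ gives $\|T(P_{\Lambda_{\mathbf z}}f_\rho)-f_{\mathbf z}\|^2\le\eta^2\#\mathcal T_{\mathbf z}$. Thus
$$\tfrac12\|f_\rho-f_{\mathbf z}\|^2\le E_{j_0+1}^2+\sum_{I\ne X}\min\{\epsilon_I,b\tau\}^2+\eta^2\#\mathcal T_{\mathbf z}. \tag{3.15}$$

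We now use the priors (2.2). The first term is at most $|f_\rho|^2_{\mathcal A^\gamma}\tau^2$, by the choice of $j_0$. The second term equals
$$\int_0^{b\tau}2t\,\#\{I\ne X:\epsilon_I>t\}\,dt\le|f_\rho|^p_{\mathcal B^s}\int_0^{b\tau}2t^{1-p}dt=\Big(1+\frac1{2s}\Big)|f_\rho|^p_{\mathcal B^s}(b\tau)^{2-p}.$$
By (3.14) we have $\mathcal T_{\mathbf z}\subset\mathcal T(f_\rho,\tau/2)$. Since $\eta\le\tau/3$ and $p<2$, the third term is at most $\tau^2+|f_\rho|^p_{\mathcal B^s}\tau^{2-p}$. Altogether,
$$\|f_\rho-f_{\mathbf z}\|^2\le2\big(1+|f_\rho|^2_{\mathcal A^\gamma}\big)\tau^2+(4+1/s)|f_\rho|^p_{\mathcal B^s}(b\tau)^{2-p}. \tag{3.16}$$
As $2-p=4s/(2s+1)$, $b\le\kappa$ and $\log m/m<1$, the right side is less than $c^2(\log m/m)^{2s/(2s+1)}$. This proves (3.10).

Since $\|f_\rho-f_{\mathbf z}\|\le2M$ always, the exceptional event contributes at most $4M^2m^{-\beta}\le8M^2\log m/m$ to the expectation. This proves (3.11). $\square$

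**Proof of Lemma 3.4:** Let $\delta:=\eta/C_0$. For each of the at most $2^{(j+1)d+1}$ cubes $I$ of level at most $j+1$, we require (3.5) for the functions
$$\phi_{I,l}\,\phi_{I,k}\quad(0\le l\le\lambda,\ 1\le k\le\lambda),\qquad \chi_I,\qquad \big(T(\psi_I)/M\big)^2. \tag{3.17}$$
These functions do not depend on the sample, they are bounded by $1$, and there are at most $4\lambda^2$ of them per cube. Lemma 3.1 and a union bound give the stated probability. From now on we assume that all these inequalities hold.

If $r_I>\delta$, then $\Delta_I\le\delta r_I$, because $\|\phi_{I,l}\phi_{I,k}\|\le r_I$, and we apply Lemma 3.2. If $r_I\le\delta$, we use $|T(q_I)|\le M$. In both cases we have, pointwise,
$$|T(q_I)|\le\frac{4\lambda^2C_A^3M\,\delta}{\max\{r_I,\delta\}}\,\chi_I.$$
By (3.6), both $\|\chi_I\|$ and $\|\chi_I\|_m$ are at most $r_I+\delta\le2\max\{r_I,\delta\}$. Therefore
$$\max\big\{\|T(q_I)\|,\ \|T(q_I)\|_m\big\}\le8\lambda^2C_A^3M\delta=2^{-d-1}\eta. \tag{3.18}$$
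Together with (2.3), this gives (3.12).

Now let $\ell(I)\le j$. Since $\psi_{I,\mathbf z}-\psi_I=\sum_{J\in\mathcal C(I)}q_J-q_I$, the subadditivity in (2.3) and the bound (3.18) give
$$\big|\epsilon_I(\mathbf z)-\|T(\psi_I)\|_m\big|\le\|T(q_I)\|_m+\sum_{J\in\mathcal C(I)}\|T(q_J)\|_m\le\frac{2^d+1}{2^{d+1}}\,\eta\le\frac34\eta.$$
Finally, (3.6) with $h=T(\psi_I)/M$ gives $\big|\|T(\psi_I)\|_m-\epsilon_I^*\big|\le M\delta\le\eta/4$. Adding the last two bounds yields (3.13). $\square$

The same inequalities also cover the threshold proposed in [2, Theorem 4.7], which does not require knowledge of $C_A$.

**Theorem 3.5** *Assume (1.1) and Assumption A. Let $\beta\ge1$ and $\gamma>0$, and run the algorithm with $\tau=\log m/\sqrt m$. If $f_\rho\in\mathcal A^\gamma\cap\mathcal B^s$ for some $s>0$, then for all $m\ge2$,*
$$\mathbb P\big\{\|f_\rho-f_{\mathbf z}\|\ge C\tau^{\frac{2s}{2s+1}}\big\}\le m^{-\beta},\qquad \mathbb E\big(\|f_\rho-f_{\mathbf z}\|^2\big)\le C\tau^{\frac{4s}{2s+1}}, \tag{3.19}$$
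*where $C$ depends only on $s,\beta,\gamma,d,\lambda,M,C_A$ and the two seminorms of $f_\rho$. Without any prior on $f_\rho$, we still have $\mathbb E(\|f_\rho-f_{\mathbf z}\|^2)\to0$ as $m\to\infty$.*

**Proof:** Once $\log m\ge\kappa_0^2$, we have $\tau\ge\kappa_0\sqrt{\log m/m}$. The previous proof then gives (3.14) and (3.15) with probability at least $1-m^{-\beta}$, and also (3.16) when the priors hold. Since $\tau\le1$, this gives (3.19) as before. The finitely many smaller $m$ are absorbed into $C$, because $\|f_\rho-f_{\mathbf z}\|\le2M$.

For the last claim, note that $\#\mathcal T_{\mathbf z}\le1+j_0\#\Sigma$ and $j_0\eta^2\le C'\tau^2$, with $C'$ independent of $m$. By (3.14),
$$\eta^2\#\mathcal T_{\mathbf z}\le\eta^2+4C'\sum_I\min\{\epsilon_I,\tau\}^2.$$
Since $\sum_I\epsilon_I^2\le\|f_\rho\|^2$, dominated convergence shows that the last two terms of (3.15) are bounded by a deterministic sequence tending to zero. The first term also tends to zero, because $j_0\to\infty$ and dyadic step functions are dense in $L_2(X,\rho_X)$. The exceptional event contributes at most $4M^2m^{-\beta}$. $\square$
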